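\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\W}{\mathcal W}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\mesh}{\operatorname{mesh}}
\newcommand{\tr}{\operatorname{tr}}

\title{Neural Jump ODEs as Generative Models\\ without a Stability Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
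\maketitle

\begin{abstract}
Crowell, Krach and Teichmann generate It\^o processes by running a Gaussian recursion whose mean and covariance are predicted by Neural Jump ODEs (NJODEs). Their convergence theorem covers uniformly elliptic Markov diffusions, and it assumes that the limit of the generated laws solves the limiting martingale problem. We prove convergence without this hypothesis after a small change to the method: Gaussian noise of a fixed variance is added to the observations, and the sampler returns its predictions instead of its draws. The result holds for every It\^o process with bounded coefficients, with no Markov property, continuity, ellipticity or uniqueness in law, and for many unbounded or non-semimartingale processes. On any irregular and incomplete observation pattern of mesh $h$, the error in law for bounded It\^o processes is at most of order $h^{1/4}\sqrt{\log(1/h)}$ plus the square root of the cumulative excess prediction risk. The exponent is exact for this sampler, and our condition on the observations is necessary for identifiability. With growing noise we also obtain the conditional laws given a partially observed past. For the original sampler we show that the hypothesis can fail. If the diffusion coefficient is Lipschitz, an accuracy $o(\sqrt\delta)$ at step size $\delta$ suffices and $O(\sqrt\delta)$ does not. If it is only H\"older, no polynomial accuracy suffices.
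\end{abstract}

\section{Introduction}\label{sec:intro}

Let $X=(X_t)_{t\in[0,T]}$ be a $d$-dimensional It\^o process,
\begin{equation}\label{eq:ito}
 \dd X_t=\mu_t\dd t+\sigma_t\dd W_t,\qquad X_0=x_0,
\end{equation}
whose unknown coefficients may depend on the past of $X$ and on hidden factors. Independent copies of $X$ are observed at irregular times, with some coordinates missing. The task is to produce new paths with the law of $X$, using only models fitted by least-squares prediction.

Crowell, Krach and Teichmann \cite{CKT} estimate $\mu$ and $\Sigma=\sigma\sigma^\top$ with two NJODEs and insert the estimates into the Euler scheme. Their main theorem \cite[Theorem~6.3]{CKT} identifies a cluster point of the generated laws with the law of $X$. It requires $X$ to be Markov, with bounded continuous coefficients and a H\"older, uniformly elliptic diffusion coefficient. It also \emph{assumes} that the cluster point solves the martingale problem of the limiting coefficients. We call this the stability hypothesis.

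\paragraph{Why stability is an issue}
Training controls a predictor on histories of $X$, whereas the sampler evaluates it on histories of its own making. On fine grids these two kinds of history can have almost singular laws, and a recurrent model can tell them apart. Theorem~\ref{thm:euler} shows that the stability hypothesis can fail for this reason, under the assumptions on $X$ made in \cite{CKT}, even when the estimation errors decay faster than every power of the step size. The same theorem gives conditions under which the hypothesis holds.

\paragraph{Predicting noisy observations}
Fix any $s>0$ and replace each observation by $Y_k=X_{t_k}+s\xi_k$, where the $\xi_k$ are independent standard Gaussian vectors. One NJODE, $G$, predicts the next $Y_k$. A second one, $S$, predicts the squared residual. We sample
\[
 \tilde Y_k=G_k(\tilde Y_0,\dots,\tilde Y_{k-1})+S_k(\tilde Y_0,\dots,\tilde Y_{k-1})^{1/2}\,\tilde\xi_k
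\]
and return the path of the predictions $G_k$. The noise level does not tend to zero, and no samples are generated during training.

The mechanism is easiest to see on a grid of step $h$. Averaging recent observations locates $X_{t_k}$ up to an error of order $h^{1/4}$. The conditional law of $Y_k$ differs from the Gaussian with the same two moments by the sixth power of this error, in relative entropy. The total over all steps is of order $h^{1/2}$. Hence true and generated \emph{noisy} histories are close in total variation, and a predictor that is accurate on the former generates correctly from the latter.

\paragraph{Approximating the law of $X$}
For bounded progressively measurable $\mu,\sigma$ and \emph{every} measurable predictor, our main result (Theorem~\ref{thm:main} and Corollary~\ref{cor:ito}) gives
\[
 \W\big(\Law(\tilde X),\Law(X)\big)\le C\Big(h^{1/4}\sqrt{1+\log(1/h)}+\sqrt{\mathcal R}\Big).
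\]
Here $\tilde X$ is the generated path, $\W$ metrizes weak convergence on path space, $h$ is the longest time during which a coordinate is unobserved, and $\mathcal R$ is the excess square loss summed over the observations. Convergence of trained NJODEs follows with no stability hypothesis. Different coordinates need never be observed simultaneously after time $0$. The theorem also covers geometric Brownian motion and the Ornstein--Uhlenbeck process, which \cite{CKT} treat only numerically, and fractional Brownian motion with Hurst index above $1/4$.

\paragraph{Conditional generation}
If the noise level grows as $h\to0$, the same construction generates any continuous process with a sixth moment, conditionally on an irregular and incomplete past (Theorem~\ref{thm:cond}). The limit is the full conditional law, including the uncertainty about missing coordinates of the present state.

\subsection{Related Work}

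NJODEs were introduced in \cite{HKT} and extended to path dependence in \cite{KNT}, to noisy observations in \cite{AHKT} and to function-valued processes in \cite{KLT}. Those results concern prediction. We use the noise-adapted loss of \cite{AHKT}. The two-network generator and the squared-residual target come from \cite[in particular Remark~4.1]{CKT}, which is the closest earlier work.

Zhao, Liu and Guibert \cite{ZLG} bound the relative entropy of generated paths on a fixed uniform grid. They treat time-homogeneous Markov jump-diffusions with Lipschitz coefficients and regular transition densities, and they run a diffusion model at each step. Unlike us, they allow jumps and obtain finite-sample bounds. Stability estimates for SDEs with errors weighted by the true law, such as \cite{NS}, use regularity of the perturbed coefficients, which training does not provide. Zhou \cite{Zhou} shows for score-based samplers that accuracy under the data law need not give Wasserstein convergence. In our counterexamples it is weak convergence that fails.

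Adding noise is an established device for autoregressive models \cite{Meng,Pasini}, and the entropy chain rule is a standard way to pass from one-step to sequence guarantees; see \cite{FBM}. Sampling a fixed random vector by simulating noisy measurements of it and returning the posterior mean is the idea of stochastic localization \cite{Eldan,Montanari} and of multi-measurement sampling \cite{SPB}. Our sampler is a causal version for a moving signal. The gain from matching covariances was shown for denoising diffusion models in \cite{AEFJ}. Lemma~\ref{lem:gauss} is a bound of that kind, proved with the I-MMSE formula \cite{GSV}; see \cite{SGLD} for a related use of this formula. Our contribution is the resulting guarantee on path space, uniform over predictors and observation patterns, together with the analysis of when the original sampler fails.

\subsection{Outline of the Work}

Section~\ref{sec:setting} fixes the setting, and Section~\ref{sec:model} describes the model and its training. Section~\ref{sec:onestep} bounds the error of the Gaussian one-step predictions. Section~\ref{sec:gen} defines the sampler and proves the main results. Section~\ref{sec:euler} treats the original sampler. Consistency of the training is proved in Appendix~\ref{app:train}.

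\section{Problem Setting}\label{sec:setting}

\subsection{Stochastic Process and Observation Patterns}

Throughout, $X$ is a continuous $\R^d$-valued process with $X_0=x_0$ and $\E\sup_t|X_t|^6<\infty$. An \emph{observation pattern} $\pi$ consists of a number $n\ge1$, times $0=t_0<\dots<t_n\le T$ and masks $M_k\in\{0,1\}^d$, with $M_0=(1,\dots,1)$. Coordinate $j$ is observed at $t_k$ if $M_{k,j}=1$. For a vector $v$ and a matrix $A$, we write $[v]_k$ and $[A]_k$ for the subvector and principal submatrix belonging to the coordinates observed at $t_k$. A training sample has a random pattern $\Pi$, independent of $X$.

Generation starts at a time $\bar t\in[0,T)$, and $\bar k:=\max\{k:t_k\le\bar t\}$. Unconditional generation corresponds to $\bar t=0$. We denote by $\mesh(\pi)$ the greatest length of an open subinterval of $(\bar t,T)$ in which some coordinate is never observed.

\subsection{Noisy Information $\sigma$-algebra}

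Let $s>0$, and let $(\xi_k)$ be independent $N(0,I_d)$ vectors, independent of $(X,\Pi)$. Put
\[
 Y_k:=X_{t_k}+s\,\xi_k\mathbf 1_{\{k>\bar k\}},\qquad O_k:=(t_k,M_k,M_k\odot Y_k),\qquad \A_k:=\boldsymbol\sigma(O_0,\dots,O_k),
\]
where $\odot$ is the entrywise product. Thus $\A_{\bar k}$ is the noise-free history up to $\bar t$. For a fixed pattern and $k>\bar k$ define
\[
 \hat X_k:=\E[X_{t_k}\mid\A_{k-1}],\qquad \Gamma_k:=\Cov(X_{t_k}\mid\A_{k-1}),\qquad U_k:=[X_{t_k}-\hat X_k]_k .
\]
We choose $\hat X_k$ and $\Gamma_k$ as Borel functions of the \emph{input} $(O_0,\dots,O_{k-1},t_k)$. By independence, the same functions give the conditional moments given $\A_{k-1}\vee\boldsymbol\sigma(\Pi)$ when the pattern is random.

\subsection{Notation and Assumptions}

We write $|\cdot|$ for the Euclidean and Frobenius norms, $\|\cdot\|_p$ for the $L^p(\P)$ norm, and $\omega(h):=\sup_{|t-u|\le h}|X_t-X_u|$. For laws on $C([\bar t,T];\R^d)$ let
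\[
 \W(P,Q):=\inf\Big\{\E\big[1\wedge\sup_t|Z_t-Z'_t|\big]:Z\sim P,\ Z'\sim Q\Big\}.
\]
This distance metrizes weak convergence, is convex in each argument, and satisfies $\W\le\TV\le\sqrt{\KL/2}$. Constants $C$ may change from line to line.

\begin{assumption}\label{ass:X}
There are $\gamma\in(1/4,1]$ and $p\ge6$ such that $K_p<\infty$, where
\[
 K_r:=\sup_{u<t}\frac{\|X_t-X_u\|_r}{(t-u)^\gamma}.
\]
We set $q:=2+1/\gamma$, so that $q<6$.
\end{assumption}

\begin{example}\label{ex:ito}
By the Burkholder--Davis--Gundy inequality, \eqref{eq:ito} satisfies Assumption~\ref{ass:X} with $\gamma=1/2$ and $q=4$ whenever $\mu,\sigma$ are progressively measurable and $\sup_t(\|\mu_t\|_p+\|\sigma_t\|_p)<\infty$. If they are bounded, then $K_p\le C\sqrt p$ for all $p\ge6$. Fractional Brownian motion with Hurst index $\gamma>1/4$ satisfies the assumption for every $p$.
\end{example}

\begin{assumption}\label{ass:obs}
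$\P(\mesh(\Pi)\le h)>0$ for every $h>0$.
\end{assumption}

\begin{rem}
In \cite{CKT}, arbitrarily fine regular grids have positive probability, and each coordinate has a positive probability of being seen at each observation. This implies Assumption~\ref{ass:obs} if the masks are independent of each other and of the times. Some such restriction on the masks is needed: if each sample of a planar Brownian motion shows only one of its coordinates, the correlation cannot be recovered. See also Proposition~\ref{prop:necessary}.
\end{rem}

\section{The Neural Jump ODE Model for Noisy Observations}\label{sec:model}

A \emph{predictor} is a pair $(G,S)$ of Borel functions of the input, with values $G_k\in\R^d$ and symmetric $S_k\succeq s^2I$. The conditional second moment of the residual $Y_k-G_k$ is
\[
 V_k:=s^2I+\Gamma_k+(\hat X_k-G_k)(\hat X_k-G_k)^\top .
\]
The \emph{cumulative excess risk} on a fixed pattern is $\mathcal R(\pi):=\mathcal R_1(\pi)+\mathcal R_2(\pi)$, where
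\[
 \mathcal R_1(\pi):=\sum_{k>\bar k}\E\big|[G_k-\hat X_k]_k\big|^2,\qquad
 \mathcal R_2(\pi):=\sum_{k>\bar k}\E\big|[S_k-V_k]_k\big|^2 .
\]
All these expectations are taken under the law of the data.

An NJODE has a latent state that starts at $H_0=\rho(0,O_0)$ and evolves by
\[
 \dd H_t=f(H_t,t,O_{k-1})\dd t\quad\text{on }(t_{k-1},t_k),\qquad H_{t_k}=\rho(H_{t_k-},O_k).
\]
Its $k$-th output is $g(H_{t_k-})$, clipped entrywise at a trainable level. The maps $f,\rho,g$ are ReLU networks. Let $\Theta_m$ be the compact set of parameters whose widths, depths, weights and clipping level are bounded by $m$. We use one NJODE with output $G_k\in\R^d$ and one with output $G'_k\in\R^{d\times d}$, and set $S_k:=s^2I+G'_kG_k'^\top$. The losses are
\begin{align*}
 \Psi_1(G)&:=\E\Big[\frac1n\sum_{k>\bar k}\big|[Y_k-G_k]_k\big|^2\Big],\\
 \Psi_2(G,S)&:=\E\Big[\frac1n\sum_{k>\bar k}\big|[(Y_k-G_k)(Y_k-G_k)^\top-S_k]_k\big|^2\Big].
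\end{align*}
By orthogonality of conditional expectations, $\hat X$ minimizes $\Psi_1$ and, for bounded $G$, $V$ minimizes $\Psi_2(G,\cdot)$. The two excess losses add up to
\[
 \mathcal E:=\E[\mathcal R(\Pi)/n].
\]
Given $N$ independent samples, we first minimize the empirical version of $\Psi_1$ over $\Theta_m$. With $G$ frozen, we then minimize the empirical version of $\Psi_2$ over $\Theta_{m'}$. As in \cite{CKT}, we do not address how minimizers are computed.

\begin{prop}\label{prop:train}
There are deterministic sequences $m_i,m_i',N_i$ such that, almost surely, the corresponding empirical minimizers have excess loss $\mathcal E_i\le1/i$ for all large $i$.
\end{prop}

This is a version of the usual consistency theorem for NJODEs. Appendix~\ref{app:train} contains a proof for our setting.

\section{Theoretical Guarantees for the One-Step Predictions}\label{sec:onestep}

For a fixed pattern, the total error of the Gaussian predictions is
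\[
 \mathcal K(\pi):=\sum_{k>\bar k}\E\,\KL\Big(\Law\big([Y_k]_k\mid\A_{k-1}\big)\,\Big\|\,N\big([G_k]_k,[S_k]_k\big)\Big).
\]

\begin{theorem}\label{thm:onestep}
For every predictor and every pattern,
\begin{equation}\label{eq:K}
 \mathcal K(\pi)\le\frac2{s^6}\sum_{k>\bar k}\E|U_k|^6+\frac{\mathcal R_1(\pi)}{2s^2}+\frac{\mathcal R_2(\pi)}{4s^4}.
\end{equation}
If $\bar t=0$, Assumption~\ref{ass:X} holds and $\mesh(\pi)\le h\le1$, then, with $C=C(d,T,s,\gamma)$,
\begin{equation}\label{eq:K2}
 \mathcal K(\pi)\le C(1+K_6)^6\,h^{6/q-1}+C\,\mathcal R(\pi).
\end{equation}
\end{theorem}

The proof uses three lemmas. The first two concern a single step. The third sums the prediction errors over a pattern, with a bound that does not depend on the number of observations.

\begin{lemma}\label{lem:gauss}
Let $U$ be a centered random vector with covariance $\Gamma$ and $M:=\E|U|^6<\infty$, and let $\xi$ be an independent standard Gaussian vector. Then
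\[
 \KL\big(\Law(U+s\xi)\,\big\|\,N(0,\Gamma+s^2I)\big)\le2M/s^6 .
\]
\end{lemma}

\begin{proof}
Let $Z_u=uU+B_u$ with an independent Brownian motion $B$. Write $\E_u$ and $\Cov_u$ for conditioning on $(Z_v)_{v\le u}$; for functions of $U$ this is the same as conditioning on $Z_u$. Put $a_u=\E_uU$ and $A_u=\Cov_u(U)$.

Since the first two moments agree, the relative entropy $D$ in the statement is a difference of differential entropies. It equals $\frac12\log\det(I+s^{-2}\Gamma)$ minus the mutual information between $U$ and $Z_{s^{-2}}$. By the I-MMSE formula \cite{GSV}, this mutual information is $\frac12\int_0^{s^{-2}}\E|U-a_u|^2\dd u$. Moreover,
\[
 \frac{\mathrm d}{\mathrm du}\log\det(I+u\Gamma)=\tr\big(\Gamma(I+u\Gamma)^{-1}\big)=\min_{L}\E|U-LZ_u|^2\le\E|U-\Gamma Z_u|^2,
\]
where the minimum is over matrices. By orthogonality,
\begin{equation}\label{eq:immse}
 D\le\frac12\int_0^{s^{-2}}\E|a_u-\Gamma Z_u|^2\dd u .
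\end{equation}

The innovation $\beta_u=Z_u-\int_0^ua_v\dd v$ is a Brownian motion. The filtering equation \cite{FKK} gives $\dd\E_u[\phi(U)]=\Cov_u(\phi(U),U)\dd\beta_u$ for $\phi(U)=U$ and for $\phi(U)=UU^\top$. By the conditional Cauchy--Schwarz and Jensen inequalities,
\[
 |\Cov_u(UU^\top,U)|^2\le\E_u|U|^4\,\E_u|U|^2\le\E_u|U|^6 .
\]
Hence $\E|\E_u[UU^\top]-\Gamma|^2\le uM$. Since $\dd a_u=A_u\dd\beta_u$, the It\^o drift of $|a_u|^4$ is at most $6|a_u|^2|A_u|^2\le6\,\E_u|U|^6$. Localization and Fatou's lemma give $\E|a_u|^4\le6uM$. As $A_u=\E_u[UU^\top]-a_ua_u^\top$, we obtain
\[
 \|A_u-\Gamma\|_2\le(1+\sqrt6)\sqrt{uM}.
\]
Finally,
\[
 a_u-\Gamma Z_u=\int_0^u(A_v-\Gamma)\dd\beta_v-\Gamma\int_0^ua_v\dd v ,
\]
and $|\Gamma|\,\|a_v\|_2\le\|U\|_2^3\le\sqrt M$. Therefore
\[
 \E|a_u-\Gamma Z_u|^2\le\Big(\frac{1+\sqrt6}{\sqrt2}+1\Big)^2u^2M\le12u^2M .
\]
Insert this into \eqref{eq:immse}.
\end{proof}

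\begin{lemma}\label{lem:mismatch}
Let $P$ have mean $a$ and covariance $A\succeq s^2I$. Let $g$ be a vector, let $S\succeq s^2I$, and put $V=A+(a-g)(a-g)^\top$. Then
\[
 \KL(P\|N(g,S))\le\KL(P\|N(a,A))+\frac{|a-g|^2}{2s^2}+\frac{|V-S|^2}{4s^4}.
\]
\end{lemma}

\begin{proof}
Integrating the logarithm of the ratio of the two Gaussian densities against $P$ gives
\[
 \KL(P\|N(g,S))=\KL(P\|N(a,A))+\frac12\log\frac{\det V}{\det A}+\frac12\Big(\tr(S^{-1}V-I)-\log\det(S^{-1}V)\Big).
\]
Here $\det V/\det A=1+(a-g)^\top A^{-1}(a-g)\le1+|a-g|^2/s^2$. The last bracket is the remainder of the first-order Taylor expansion of $-\log\det$ at $S$, evaluated at $V$. Every matrix $B$ on the segment from $S$ to $V$ satisfies $B\succeq s^2I$. The second derivative at $B$ in the direction $F=V-S$ is therefore $\tr(B^{-1}FB^{-1}F)\le|F|^2/s^4$, and the bracket is at most $|F|^2/(2s^4)$.
\end{proof}

\begin{lemma}\label{lem:track}
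Let $\bar t=0$, let Assumption~\ref{ass:X} hold and let $\mesh(\pi)\le h\le1$. For $6\le r\le p$,
\[
 \Big(\sum_{k\ge1}\E|U_k|^r\Big)^{1/r}\le C(d,T,\gamma)\,(K_r+s\sqrt r)\,h^{1/q-1/r}.
\]
\end{lemma}

\begin{proof}
By Minkowski's inequality it suffices to treat one coordinate $j$. Let $u_1<u_2<\cdots$ be its positive observation times and $y_1,y_2,\dots$ the noisy values. Put $u_l=0$ and $y_l=x_{0,j}$ for $l\le0$. If $u_l=t_k$, then the average $\bar y_{l,w}:=w^{-1}\sum_{i=1}^wy_{l-i}$ is $\A_{k-1}$-measurable for every integer $w\ge1$, and
\[
 \|X_{u_l,j}-\bar y_{l,w}\|_r\le K_r(u_l-u_{l-w})^\gamma+s\sqrt{r/w}.
\]
We also have
\begin{equation}\label{eq:center}
 X_{u_l,j}-\hat X_{k,j}=(X_{u_l,j}-\bar y_{l,w})-\E[X_{u_l,j}-\bar y_{l,w}\mid\A_{k-1}].
\end{equation}
Consequently
\[
 \|X_{u_l,j}-\hat X_{k,j}\|_r\le2(K_r+s\sqrt r)\,e_l,\qquad e_l:=\inf_{w\ge1}\max\big\{(u_l-u_{l-w})^\gamma,\ w^{-1/2}\big\}.
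\]
Since $u_l-u_{l-w}\le wh$ and $\gamma(1-2/q)=1/q$, the choice $w=\lceil h^{-2/q}\rceil$ shows that $e_l\le2h^{1/q}\le2$.

Next let $0<x\le2$ and $w=\lceil x^{-2}\rceil\le5x^{-2}$. If $e_l>x$, then $u_l-u_{l-w}>x^{1/\gamma}$. Each gap between consecutive observations belongs to at most $w$ windows, so $\sum_l(u_l-u_{l-w})\le wT$. It follows that $\#\{l:e_l>x\}\le5Tx^{-q}$. Thus
\[
 \sum_le_l^r=\int_0^{2h^{1/q}}rx^{r-1}\,\#\{l:e_l>x\}\dd x\le\frac{5Tr}{r-q}\,(2h^{1/q})^{r-q}\le\frac{30T}{6-q}\,2^r\,h^{r/q-1}.
\]
Taking $r$-th roots completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:onestep}]
We have $[Y_k]_k=[\hat X_k]_k+U_k+s[\xi_k]_k$. Given $\A_{k-1}$, the first term is constant, $U_k$ is centered, and $\xi_k$ is standard Gaussian and independent of $U_k$. Apply Lemmas~\ref{lem:gauss} and~\ref{lem:mismatch} to this conditional law, take expectations and sum over $k$. This gives \eqref{eq:K}. Lemma~\ref{lem:track} with $r=6$ then gives \eqref{eq:K2}.
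\end{proof}

\section{The Generative Procedure}\label{sec:gen}

Fix a predictor and a pattern $\pi$ with $\mesh(\pi)<T-\bar t$. Start from $\tilde O_k=O_k$ for $k\le\bar k$. For $k=\bar k+1,\dots,n$, evaluate the predictor at $(\tilde O_0,\dots,\tilde O_{k-1},t_k)$ and call the result $(\tilde G_k,\tilde S_k)$. Draw
\begin{equation}\label{eq:sampler}
 [\tilde Y_k]_k\sim N\big([\tilde G_k]_k,[\tilde S_k]_k\big)
\end{equation}
and set $\tilde O_k=(t_k,M_k,M_k\odot\tilde Y_k)$.

For vectors $z=(z_k)_{k>\bar k}$, define a path $Jz$ on $[\bar t,T]$ as follows. Its $j$-th coordinate interpolates linearly between the points $(t_k,z_{k,j})$ with $M_{k,j}=1$, and is constant before the first and after the last of them. The generated path is
\[
 \tilde X:=J\tilde G .
\]

\subsection{Convergence of the Generated Laws}

In this subsection $\bar t=0$. Let $Q^\pi$ be the law of $\tilde X$. Under Assumption~\ref{ass:obs}, let $Q^h$ be its law when the pattern is first drawn from $\Law(\Pi\mid\mesh(\Pi)\le h)$. For trained predictors, these laws are understood conditionally on the training data.

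\begin{theorem}\label{thm:main}
Fix $s>0$ and let Assumption~\ref{ass:X} hold. There is a constant $C=C(d,T,s,\gamma)$ such that the following statements hold for $0<h\le\min\{1,T/2\}$, with
\[
 \Delta(h):=C(K_p+\sqrt p)\,h^{1/q-1/p}+C(1+K_6)^3\,h^{3/q-1/2}.
\]
\begin{enumerate}
\item[(i)] For every predictor and every pattern with $\mesh(\pi)\le h$,
\[
 \W\big(Q^\pi,\Law(X)\big)\le\Delta(h)+C\sqrt{\mathcal R(\pi)}.
\]
\item[(ii)] Under Assumption~\ref{ass:obs}, for every predictor and every $L\ge1$,
\[
 \W\big(Q^h,\Law(X)\big)\le\Delta(h)+\frac{\P(n>L)+C\sqrt{L\,\mathcal E}}{\P(\mesh(\Pi)\le h)}.
\]
\item[(iii)] Under Assumption~\ref{ass:obs}, there is a deterministic sequence $h_i\to0$ such that, almost surely, the laws $Q_i^{h_i}$ generated by the trained NJODEs of Proposition~\ref{prop:train} converge weakly to $\Law(X)$ on $C([0,T];\R^d)$.
\end{enumerate}
\end{theorem}

Both exponents in $\Delta(h)$ are positive because $q<6\le p$. If a regular grid $\pi$ has positive probability in training, one can also generate on that grid, since $\mathcal R(\pi)\le n\mathcal E/\P(\Pi=\pi)$.

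\begin{cor}\label{cor:ito}
If $X$ is given by \eqref{eq:ito} with bounded progressively measurable $\mu$ and $\sigma$, then Theorem~\ref{thm:main} holds with $\Delta(h)=Ch^{1/4}\sqrt{1+\log(1/h)}$. The constant depends only on $d,T,s$ and the bounds on $\mu,\sigma$.
\end{cor}

The corollary follows from Example~\ref{ex:ito} on taking $p=6+\log(1/h)$. For the theorem, the next lemma reduces the analysis of the sampler to expectations under the law of the data. We state it for general $\bar t$.

\begin{lemma}\label{lem:transfer}
Fix a pattern, and let $\Phi$ be a Borel map from observation sequences to $C([\bar t,T];\R^d)$. Then
\[
 \E\,\W\Big(\Law\big(\Phi(\tilde O)\mid\A_{\bar k}\big),\Law\big(X|_{[\bar t,T]}\mid\A_{\bar k}\big)\Big)\le\sqrt{\mathcal K(\pi)/2}+\E\sup_{t\ge\bar t}|\Phi(O)_t-X_t| .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:sampler} and the chain rule,
$\E\,\KL(\Law(O\mid\A_{\bar k})\,\|\,\Law(\tilde O\mid\A_{\bar k}))=\mathcal K(\pi)$.
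By the inequalities of Pinsker and Jensen, the expected total variation distance between these conditional laws is at most $\sqrt{\mathcal K(\pi)/2}$. Applying $\Phi$ does not increase it. The pair $(\Phi(O),X)$ couples the conditional laws of $\Phi(O)$ and $X$, so the triangle inequality gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Take $\Phi(O)=JG$ in Lemma~\ref{lem:transfer}, so that $\Phi(\tilde O)=\tilde X$. The entropy term is bounded by \eqref{eq:K2}. The map $J$ is linear and satisfies $\sup_t|(Jz)_t|\le\sqrt d\max_k|[z_k]_k|$. Applied to $(X_{t_k})_k$, it reproduces $X$ up to $\sqrt d\,\omega(h)$. Therefore
\begin{equation}\label{eq:readout}
 \sup_t|(JG)_t-X_t|\le\sqrt d\,\Big(\omega(h)+\max_k|U_k|+\max_k\big|[G_k-\hat X_k]_k\big|\Big).
\end{equation}
The last maximum has expectation at most $\sqrt{\mathcal R_1(\pi)}$. By Lemma~\ref{lem:track},
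\[
 \E\max_k|U_k|\le\Big(\sum_k\E|U_k|^p\Big)^{1/p}\le C(K_p+\sqrt p)\,h^{1/q-1/p}.
\]
By dyadic chaining, the oscillation of $X$ on an interval of length at most $h$ has $L^p$ norm at most $2K_p\sum_{i\ge0}2^{i/p}(2^{-i}h)^\gamma\le CK_ph^\gamma$. This constant does not depend on $p$, since $\gamma-1/p>1/12$. Covering $[0,T]$ by $\lceil T/h\rceil$ such intervals gives
\[
 \E\,\omega(h)\le CK_ph^{\gamma-1/p}\le CK_ph^{1/q-1/p}.
\]
Adding these bounds proves (i).

(ii) Since $\W\le1$, part (i) and convexity give
\[
 \W\big(Q^h,\Law(X)\big)\le\Delta(h)+\frac{\E\big[1\wedge C\sqrt{\mathcal R(\Pi)}\big]}{\P(\mesh(\Pi)\le h)}.
\]
On $\{n\le L\}$ we have $\mathcal R(\Pi)\le L\,\mathcal R(\Pi)/n$. Hence the numerator is at most $\P(n>L)+C\sqrt{L\mathcal E}$.

(iii) Take $L=\sqrt i$. Almost surely, for large $i$, the numerator in (ii) is at most $c_i:=\P(n>\sqrt i)+Ci^{-1/4}$, which tends to zero. Let $h_i\to0$ so slowly that $c_i/\P(\mesh(\Pi)\le h_i)\to0$.
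\end{proof}

\begin{rem}
The exponent $1/4$ in Corollary~\ref{cor:ito} is exact for this sampler. Let $X$ be a standard scalar Brownian motion, let $t_k=kh$, and use the exact predictor. The observations are Gaussian, so $\tilde O$ and $O$ have the same law. The Gaussian regression formula gives
\[
 \operatorname{Var}(\tilde X_{t_k})=\operatorname{Var}(\hat X_k)\le s^{-2}\sum_{i<k}t_i^2\le\frac{t_k^3}{s^2h}.
\]
For small $h$, choose $t_k\in[s\sqrt h/4,s\sqrt h/2]$. Then $\tilde X_{t_k}$ is a centered Gaussian with variance at most $t_k/4$. Testing with $x\mapsto1\wedge|x_{t_k}|$ gives $\W\ge c\,h^{1/4}$ for some $c>0$.
\end{rem}

\begin{rem}
Theorem~\ref{thm:main} gives rates in the mesh and in the excess loss. We do not claim a rate in the sample size, and the sequences in Proposition~\ref{prop:train} may depend on the law of the data, as they do in \cite{CKT}.
\end{rem}

Assumption~\ref{ass:obs} cannot be weakened, even within the class of path-dependent equations in \cite[Assumption~1]{CKT}.

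\begin{prop}\label{prop:necessary}
Suppose that Assumption~\ref{ass:obs} fails. Then there are two It\^o processes with different laws whose noise-free observations have the same law. Both have $\sigma=I$ and a drift that is a bounded, jointly continuous functional of time and of the past path.
\end{prop}

\begin{proof}
Choose $h>0$ with $\mesh(\Pi)>h$ almost surely. Divide $[0,T]$ into equal intervals of length at most $h/2$. A \emph{cell} $c$ is a pair of one such interval and one coordinate. Almost surely some cell has no observation in its interior. For each cell let $\varphi_c:[0,T]\to\R^d$ be smooth and nonzero, supported in the interior of the interval and in the given coordinate. Put
\[
 X^\pm=x_0+W+\sum_c\epsilon_c\varphi_c ,
\]
where $(\epsilon_c)$ is independent of $W$ and uniform on the sign vectors with product $\pm1$. If any one sign is omitted, the others are independent and uniform in both cases. So the observations have the same law, conditionally on almost every pattern.

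The variables $\int\dot\varphi_c\cdot\mathrm dW$ are independent and centered. Hence
$\E\prod_c\int\dot\varphi_c\cdot\mathrm dX^\pm=\pm\prod_c\int|\dot\varphi_c|^2\dd t$,
and the two laws differ.

By the innovations theorem \cite{FKK}, $X^\pm$ has diffusion coefficient $I$ and drift $\sum_c\E[\epsilon_c\mid X^\pm_u,u\le t]\,\dot\varphi_c(t)$ in its own filtration. This drift is bounded. By Bayes' formula, an admissible sign vector has posterior weight proportional to $\exp(\sum_c\epsilon_c\int_0^t\dot\varphi_c\cdot\mathrm dX^\pm)$. Integration by parts shows that these weights are jointly continuous in $t$ and the path.
\end{proof}

\subsection{Generation Conditional on an Observed History}

Now let $\bar t\in[0,T)$ be arbitrary and drop Assumption~\ref{ass:X}. The state at $\bar t$ may be unknown, so we allow the sampler a short initial period. For $h\le1$ set
\[
 s=h^{-1/3},\qquad w=\lceil h^{-5/6}\rceil,\qquad t_*=\bar t+(w+1)h .
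\]
Take $h$ so small that $t_*<T$, and return $\tilde X^*_t:=\tilde X_{t\vee t_*}$ for $t\in[\bar t,T]$.

\begin{theorem}\label{thm:cond}
Let $X$ be continuous with $\E\sup_t|X_t|^6<\infty$, and let $c>0$. There is a function $\varepsilon$, depending only on $c$ and $\Law(X)$, with $\varepsilon(h)\to0$ as $h\to0$ and the following property. For every predictor and every pattern with $\mesh(\pi)\le h$ and at most $c/h$ observed values after $\bar t$,
\[
 \E\,\W\Big(\Law\big(\tilde X^*\mid\A_{\bar k}\big),\Law\big(X|_{[\bar t,T]}\mid\A_{\bar k}\big)\Big)\le\varepsilon(h)+(1+\sqrt d)\sqrt{\mathcal R(\pi)} .
\]
Let $\nu\ll\Law(\Pi)$ be a probability measure carried by such patterns. For the trained NJODEs of Proposition~\ref{prop:train}, the $\nu$-average of the left side has limit superior at most $\varepsilon(h)$, almost surely.
\end{theorem}

\begin{proof}
We have $\E|U_k|^6\le64\,\E\sup_t|X_t|^6$, and at most $c/h$ of these terms are nonzero. Since $s^{-6}=h^2$ and $s\ge1$, \eqref{eq:K} gives $\mathcal K(\pi)\le Ch+\mathcal R(\pi)/2$.

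Use the notation of Lemma~\ref{lem:track}, now numbering only the observations after $\bar t$. For each coordinate $u_{w+1}\le t_*$, so the interpolation on $[t_*,T]$ involves only indices $l>w$. Let $D:=\max_j\max_{l>w}|X_{u_l,j}-\bar y_{l,w}|$. Each of the at most $c/h$ noise averages in $D$ is Gaussian with standard deviation $s/\sqrt w\le h^{1/12}$. Thus
\[
 \|D\|_2\le\|\omega(wh)\|_2+Ch^{1/12}\sqrt{\log(2+c/h)} .
\]
By \eqref{eq:center}, every prediction error with $l>w$ is at most $D+\max_k\E[D\mid\A_{k-1}]$. By Doob's inequality, this variable has $L^2$ norm at most $3\|D\|_2$. As in \eqref{eq:readout}, we obtain
\[
 \E\sup_{t\ge\bar t}|(JG)_{t\vee t_*}-X_t|\le\E\,\omega((w+1)h)+\sqrt d\,\Big(\E\,\omega(h)+3\|D\|_2+\sqrt{\mathcal R_1(\pi)}\Big).
\]
Since $wh\to0$, the terms containing $\omega$ tend to zero by dominated convergence. Lemma~\ref{lem:transfer} proves the inequality.

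If $\mathcal E_i\to0$, then $\mathcal R_i\to0$ in probability under $\Law(\Pi)$, hence under $\nu$. As $\W\le1$, the last assertion follows.
\end{proof}

\begin{rem}
The bound on the number of observations can always be arranged by thinning the training patterns. For each coordinate, keep only the first observation in each interval $(\bar t+ih/2,\bar t+(i+1)h/2]$, $i\ge0$. At most $d\lceil2T/h\rceil$ values remain after $\bar t$, and a mesh of at most $h/2$ becomes a mesh of at most $h$. Under Assumption~\ref{ass:obs}, a measure $\nu$ as in the theorem therefore exists for the thinned data, for every $h$.
\end{rem}

\section{The Generative Procedure without Noise}\label{sec:euler}

We return to the Euler sampler of \cite{CKT}, under the conditions of \cite[Assumption~$1'$]{CKT}.

\begin{assumption}\label{ass:markov}
The coefficients in \eqref{eq:ito} are bounded continuous functions $\mu_t(X_t)$ and $\sigma_t(X_t)$. The function $\sigma$ is H\"older in space, uniformly in time, and $\Sigma=\sigma\sigma^\top$ is uniformly elliptic.
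\end{assumption}

The martingale problem for $(\mu,\Sigma)$ is then well posed \cite[Theorem~7.2.1]{SV}, and its transition kernels have strictly positive densities \cite[Theorem~1.2]{MPZ}. Let $\delta=T/n$ and $t_k=k\delta$. The idealized estimators of \cite{CKT} are
\begin{align*}
 \mu_k^\delta(x)&:=\delta^{-1}\,\E[X_{t_{k+1}}-x\mid X_{t_k}=x],\\
 \Sigma_k^\delta(x)&:=\delta^{-1}\,\E[(X_{t_{k+1}}-x)(X_{t_{k+1}}-x)^\top\mid X_{t_k}=x].
\end{align*}
Learned coefficients are Borel functions $b_k$ and $a_k\succeq0$ of the grid history $(x_0,\dots,x_k)$. As with the truncation in \cite{CKT}, we take them bounded uniformly in $k$ and $n$. The Euler sampler starts at $x_0$ and is given by
\[
 \bar X_t=\bar X_{t_k}+b_k\,(t-t_k)+a_k^{1/2}(B_t-B_{t_k}),\qquad t\in[t_k,t_{k+1}],
\]
with $b_k,a_k$ evaluated at its own history. We measure the errors on true paths, completely observed on the same grid:
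\[
 \varepsilon_\mu^2:=\delta\sum_{k<n}\E\big|b_k(X_{t_0},\dots,X_{t_k})-\mu_k^\delta(X_{t_k})\big|^2,\qquad
 \varepsilon_\Sigma^2:=\delta\sum_{k<n}\E\big|a_k(X_{t_0},\dots,X_{t_k})-\Sigma_k^\delta(X_{t_k})\big|^2 .
\]

\begin{theorem}\label{thm:euler}
Under Assumption~\ref{ass:markov}, the following statements hold as $n\to\infty$.
\begin{enumerate}
\item[(i)] There are numbers $\eta_n>0$, depending on the equation, such that $\varepsilon_\mu+\varepsilon_\Sigma\le\eta_n$ implies $\Law(\bar X)\to\Law(X)$ weakly.
\item[(ii)] If $\sigma$ is Lipschitz in space, uniformly in time, then $\varepsilon_\mu\to0$ and $\varepsilon_\Sigma=o(\sqrt\delta)$ imply $\Law(\bar X)\to\Law(X)$ weakly.
\end{enumerate}
Conversely, let $d=T=1$. In each of the following cases there are coefficients $(b,a)$, along a sequence $n\to\infty$, such that $\Law(X)$ is not a cluster point of $\Law(\bar X)$.
\begin{enumerate}
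\item[(iii)] $X$ is a Brownian motion, $\varepsilon_\mu=0$ and $\varepsilon_\Sigma=O(\sqrt\delta)$.
\item[(iv)] The exponent $\alpha\in(0,1)$ is arbitrary, $X$ is a suitable diffusion satisfying Assumption~\ref{ass:markov} with $\alpha$-H\"older $\sigma$, $\varepsilon_\mu=0$, and $\varepsilon_\Sigma=O(\delta^r)$ for every $r>0$.
\end{enumerate}
\end{theorem}

Parts (i) and (ii) replace the stability hypothesis by conditions on the accuracy of the estimates. In (iii) and (iv) the generated laws are tight and the estimates converge to $(\mu,\Sigma)$ on true paths, yet no cluster point solves the martingale problem for $(\mu,\Sigma)$.

Let $P_n$, $Q_n$ and $Q_n^*$ be the laws on the grid of $X$, of $\bar X$, and of the Euler sampler with coefficients $(\mu^\delta,\Sigma^\delta)$. On grid paths define
\[
 D_k:=\delta|b_k-\mu_k^\delta|^2+|a_k-\Sigma_k^\delta|^2,\qquad D:=\sum_{k<n}D_k,
\]
so that $\E_{P_n}D=\varepsilon_\mu^2+\varepsilon_\Sigma^2/\delta$. We need two lemmas. The first uses a classical stopping argument; see \cite{KLS}.

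\begin{lemma}\label{lem:stop}
If $Q_n^*(D>\epsilon)\to0$ for every $\epsilon>0$, then $\Law(\bar X)\to\Law(X)$ weakly.
\end{lemma}

\begin{proof}
By It\^o's isometry and boundedness of the coefficients, uniformly in $k$ and $x$,
\begin{equation}\label{eq:Sigmadelta}
 \Sigma_k^\delta(x)=\frac1\delta\int_{t_k}^{t_{k+1}}\E[\Sigma_t(X_t)\mid X_{t_k}=x]\dd t+O(\sqrt\delta).
\end{equation}
The analogous identity for $\mu_k^\delta$ is exact. Thus the idealized coefficients are bounded, $\Sigma^\delta$ is uniformly elliptic for small $\delta$, and the difference between $(\mu_k^\delta,\Sigma_k^\delta)$ and $(\mu_{t_k},\Sigma_{t_k})$ tends to zero uniformly in $k$ and locally uniformly in $x$. The idealized samplers are therefore tight, and their cluster points solve the martingale problem with the continuous coefficients $(\mu,\Sigma)$, as in \cite[Section~11.2]{SV}. By well-posedness they converge to $\Law(X)$.

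Both samplers have bounded coefficients, so their uniform distance from the linear interpolation of their grid values tends to zero in probability. It remains to show that $\TV(Q_n,Q_n^*)\to0$.

Let $\epsilon$ be small. If $D_k\le\epsilon$, then $a_k$ is uniformly elliptic too. By the calculation in Lemma~\ref{lem:mismatch}, the relative entropy of the idealized Gaussian kernel with respect to the learned one is then at most $CD_k$. Let $Q'$ use the learned kernel at step $k$ if $D_0+\dots+D_k\le\epsilon$, and the idealized kernel otherwise. The chain rule gives $\KL(Q_n^*\|Q')\le C\epsilon$. The measures $Q_n$ and $Q'$ agree on $\{D\le\epsilon\}$, so $\TV(Q_n,Q')\le Q'(D>\epsilon)$. Using Pinsker's inequality twice,
\[
 \TV(Q_n,Q_n^*)\le Q_n^*(D>\epsilon)+\sqrt{2C\epsilon}.
\]
Let $n\to\infty$ and then $\epsilon\to0$.
\end{proof}

The second lemma is an application of the entropy estimate of Bogachev, R\"ockner and Shaposhnikov \cite{BRS}. We derive the form we need.

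\begin{lemma}\label{lem:entropy}
If $\sigma$ is Lipschitz in space, uniformly in time, then $\KL(Q_n^*\|P_n)\le C$ for all large $n$.
\end{lemma}

\begin{proof}
By the chain rule it suffices to bound the relative entropy of one step from $x$ by $C\delta$, uniformly in $x$ and $k$. Shift time so that the step is $[0,\delta]$. By \eqref{eq:Sigmadelta} and the Lipschitz property, the matrix $F:=\Sigma_k^\delta(x)-\delta^{-1}\int_0^\delta\Sigma_t(x)\dd t$ satisfies $|F|\le C\sqrt\delta$. Put
\[
 \beta=\mu_k^\delta(x),\qquad A_t=\Sigma_t(x)+2tF/\delta .
\]
For small $\delta$ the matrices $A_t$ are uniformly elliptic, and $|\Sigma_t(y)-A_t|\le C(|y-x|+\sqrt t)$.

Let $g_t$ be the density of $N(x+t\beta,\int_0^tA_u\dd u)$. Then $g_\delta$ is the density of the idealized kernel. The family $(g_t)$ solves the Fokker--Planck equation with coefficients $(\beta,A_t)$. By the product rule it also solves, weakly, the equation with coefficients $(v,\Sigma)$, where
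\[
 v_t(y):=\beta+\tfrac12\operatorname{div}\Sigma_t(y)+\tfrac12\big(\Sigma_t(y)-A_t\big)\nabla\log g_t(y).
\]
The weak divergence of $\Sigma_t$ is bounded, and $|\nabla\log g_t(y)|\le C|y-x-t\beta|/t$. Hence $\int|v_t|^2g_t\dd y\le C$ for $0<t\le\delta$.

The superposition principle \cite[Theorem~2.5]{Trevisan} states that a weakly continuous probability solution of a Fokker--Planck equation, whose coefficients are integrable against it in time and space, is the flow of marginals of a solution of the martingale problem. Let $\mathsf Q$ be such a solution for $(v,\Sigma)$, and let $\mathsf P$ be the law of the true diffusion started at $x$. Put $\theta=\Sigma^{-1/2}(v-\mu)$. Let $\mathsf Q_L$ follow $\mathsf Q$ until $\int_0^t|\theta|^2\dd u$ reaches $L$, and the true dynamics afterwards. Girsanov's theorem and well-posedness give
\[
 \KL(\mathsf Q_L\|\mathsf P)\le\frac12\,\E_{\mathsf Q}\int_0^\delta|\theta|^2\dd t\le C\delta .
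\]
As $L\to\infty$, $\mathsf Q_L\to\mathsf Q$ in total variation. Lower semicontinuity gives $\KL(\mathsf Q\|\mathsf P)\le C\delta$, and passing to the marginals at time $\delta$ does not increase relative entropy.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:euler}]
(i) For each large $n$, the law $Q_n^*$ has a density and $P_n$ has a positive density. So $Q_n^*\ll P_n$. By Markov's inequality and absolute continuity, we can choose $\eta_n$ such that $\varepsilon_\mu+\varepsilon_\Sigma\le\eta_n$ forces $Q_n^*(D>1/n)\le1/n$. Apply Lemma~\ref{lem:stop}.

(ii) Here $\E_{P_n}D\to0$, so $P_n(D>\epsilon)\to0$. By the entropy inequality and Lemma~\ref{lem:entropy},
\[
 Q_n^*(D>\epsilon)\le\frac{\KL(Q_n^*\|P_n)+\log2}{\log\big(1/P_n(D>\epsilon)\big)}\longrightarrow0 .
\]
Apply Lemma~\ref{lem:stop} again.

(iii) We have $\mu^\delta=0$ and $\Sigma^\delta=1$. Let $n$ be even and $\eta=n^{-1/4}$. Let $\ell_k$ be the log-likelihood ratio of $N(0,(1+\eta)\delta)$ against $N(0,\delta)$ for the first $k$ increments, and let $\tau=\min\{k:\ell_k\le-1\}$. Set $b=0$ and
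\[
 a_k=1+\eta\mathbf 1_{\{\tau>k\}}\quad(k<n/2),\qquad a_k=1+\mathbf 1_{\{\tau>n/2\}}\quad(k\ge n/2).
\]
Under $P_n$, the increments of $\ell$ are independent, are at least $-1/2$, and have mean
\[
 -\frac12\Big(\log(1+\eta)-\frac{\eta}{1+\eta}\Big)\le-\frac{\eta^2}{16}.
\]
Since $\ell_{\tau\wedge n}\ge-3/2$, Wald's identity gives $\eta^2\,\E[\tau\wedge n]\le24$. Also $\E e^{\ell_1/2}=(1-\eta^2/(2+\eta)^2)^{1/4}\le e^{-\eta^2/36}$, so $P_n(\tau>n/2)\le e^{1/2-\sqrt n/72}$. Therefore $\varepsilon_\Sigma^2\le(24+o(1))\delta$.

Under $Q_n$, the process $(e^{-\ell_{k\wedge\tau}})_{k\le n/2}$ is a martingale with mean one. Hence $Q_n(\tau\le n/2)\le e^{-1}$, and
\[
 \E(\bar X_1-\bar X_{1/2})^2\ge1-\frac1{2e}>\frac12 .
\]
The coefficients are bounded, so these squares are uniformly integrable. The lower bound thus holds for every cluster point, which excludes the law of $X$.

(iv) Let $\lambda_j=2^{j^2}$, choose $j_0$ with $\sum_{j\ge j_0}\lambda_j^{-\alpha}\le1$, and set
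\[
 \mu=0,\qquad\Sigma(x)=2+\sum_{j\ge j_0}\lambda_j^{-\alpha}\cos(\lambda_jx)\in[1,3],\qquad\sigma=\sqrt\Sigma .
\]
Since $\sum_j\lambda_j^{-\alpha}\min\{2,\lambda_j|x-y|\}\le C|x-y|^\alpha$, the function $\sigma$ is $\alpha$-H\"older. Write $\lambda=\lambda_j$ and take $n=\lambda^2$. Below, $o(\cdot)$ refers to $j\to\infty$ and is uniform in $x$. We show that the true increments have a detectable skewness, which Gaussian increments lack.

Given $X_{t_k}=x$, put $Z_u=\lambda(X_{t_k+u\delta}-x)$ for $u\in[0,1]$. Then $\dd Z_u=\sigma(x+Z_u/\lambda)\dd B_u$ for a Brownian motion $B$, and $\sup_u\|Z_u-\sigma(x)B_u\|_2=o(1)$. By It\^o's formula,
\[
 \E Z_1^3=3\int_0^1\E\big[Z_u\,\Sigma(x+Z_u/\lambda)\big]\dd u .
\]
The constant and the terms of index below $j$ in $\Sigma$ have total Lipschitz constant $o(\lambda^{1-\alpha})$. Since $\E Z_u=0$, they contribute $o(\lambda^{-\alpha})$. The terms of index above $j$ have total supremum $o(\lambda^{-\alpha})$. For the term of index $j$,
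\[
 \E[Z_u\cos(\lambda x+Z_u)]=-u\,\Sigma(x)\,e^{-u\Sigma(x)/2}\sin(\lambda x)+o(1).
\]
It follows that
\begin{equation}\label{eq:skew}
 \E Z_1^3=-\lambda^{-\alpha}\big(c(x)\sin(\lambda x)+o(1)\big),\qquad c(x)\ge\tfrac32e^{-3/2}>\tfrac13 .
\end{equation}
Similarly, for large $j$,
\begin{equation}\label{eq:phase}
 \E\sin^2(\lambda x+Z_1)=\tfrac12\big(1-e^{-2\Sigma(x)}\cos(2\lambda x)\big)+o(1)\ge\tfrac25 .
\end{equation}
On grid paths define
\[
 \zeta_k=-\lambda^3\sin(\lambda x_k)\,(x_{k+1}-x_k)^3,\qquad\Xi=\sum_{k=1}^{n/2-1}\zeta_k ,
\]
and let $\mathcal G_k=\boldsymbol\sigma(x_0,\dots,x_k)$. By \eqref{eq:skew} and \eqref{eq:phase}, $\E_{P_n}[\zeta_k\mid\mathcal G_{k-1}]\ge n^{-\alpha/2}/10$ for large $j$.

The variables $\zeta_k-\E_{P_n}[\zeta_k\mid\mathcal G_{k-1}]$ form one martingale difference sequence for even $k$ and another for odd $k$. They are bounded in every $L^r$, uniformly in $k$ and $n$. By Burkholder's inequality, their sum has $L^r$ norm $O(\sqrt n)$. Fix $\kappa\in(1/2,1-\alpha/2)$. Markov's inequality gives
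\[
 P_n(\Xi\le n^\kappa)=O\big(n^{-r(1-\alpha)/2}\big)\qquad\text{for every }r\ge2 .
\]
Set $b=0$. Put $a_k=4$ if $k\ge n/2$ and $\Xi\le n^\kappa$, and $a_k=\Sigma_k^\delta(x_k)$ otherwise. These coefficients are bounded and depend only on the past. Moreover $\varepsilon_\mu=0$, and $\varepsilon_\Sigma$ decays faster than every power of $\delta$.

Under $Q_n$ the increments are conditionally centered Gaussians. So the $\zeta_k$ are martingale differences with bounded variances, and $Q_n(\Xi>n^\kappa)=O(n^{1-2\kappa})\to0$. Consequently $\bar X_1-\bar X_{1/2}$ converges in law to $N(0,2)$, whereas $\E(X_1-X_{1/2})^2\le3/2$.
\end{proof}

\begin{rem}
The examples in (iii) and (iv) can be realized by NJODEs. For each fixed $n$, use Lemma~\ref{lem:dense} to approximate $\sqrt a$ under the sum of the input laws induced by $P_n$ and $Q_n$. This preserves the error bounds. Since $a\ge1$, the stopping argument of Lemma~\ref{lem:stop} shows that the generated grid law changes arbitrarily little in total variation. We do not claim that these networks are exact empirical minimizers. They show that convergence of the coefficient estimates does not imply the stability hypothesis.
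\end{rem}

\appendix

\section{Consistency of the Training Procedure}\label{app:train}

The argument combines approximation with a uniform law of large numbers, as in \cite{HKT,KNT}. The space of inputs $(O_0,\dots,O_{k-1},t_k)$ is a disjoint union, over $k$, of Borel subsets of Euclidean spaces.

\begin{lemma}\label{lem:dense}
For every finite Borel measure $\mathsf m$ on the space of inputs and every $1\le r<\infty$, the outputs of NJODEs are dense in $L^r(\mathsf m)$.
\end{lemma}

\begin{proof}
Let $z_L$ consist of $t_k$ and the last $L$ observations. Append a coordinate equal to $1$ to each observation, and pad with zeros if fewer than $L$ are available. The $\sigma$-algebras generated by $z_L$ increase with $L$ and generate the Borel $\sigma$-algebra of the inputs. By martingale convergence, it suffices to approximate a function of $z_L$, which we may take to be bounded and continuous.

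An NJODE can produce $H_{t_k-}=z_L$ exactly. Take a constant $f$ that advances a clock coordinate and an affine $\rho$ that shifts a register of length $L$. Both are ReLU networks. Choose $g$ to approximate the target uniformly on a compact set of almost full measure \cite{LLPS}, and clip at a bound for the target. The resulting $L^r$ error is arbitrarily small.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:train}]
Define the finite measure
\[
 \mathsf m(A)=\E\Big[\frac1n\sum_{k>\bar k}\mathbf 1_A(O_0,\dots,O_{k-1},t_k)\Big].
\]
By Jensen's inequality and the independence of $\Pi$ and $X$, we have $\hat X\in L^4(\mathsf m)$ and $\Gamma\in L^2(\mathsf m)$. Fix $\epsilon>0$. By Lemma~\ref{lem:dense}, there is $m$ such that some parameter in $\Theta_m$ has excess loss at most $\epsilon$ for $\Psi_1$.

For $\theta\in\Theta_m$, let $V^\theta$ be the target belonging to $G^\theta$. Then $(V^\theta-s^2I)^{1/2}\in L^4(\mathsf m)$. Approximating this square root by $G'$ in $L^4(\mathsf m)$ approximates $V^\theta$ by $s^2I+G'G'^\top$ in $L^2(\mathsf m)$. So the functions
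\[
 \theta\longmapsto\inf_{\theta'\in\Theta_{m'}}\|S^{\theta'}-V^\theta\|_{L^2(\mathsf m)}^2
\]
decrease pointwise to zero as $m'\to\infty$. They are continuous, because $\theta\mapsto V^\theta$ is continuous in $L^2(\mathsf m)$ by dominated convergence. By Dini's theorem, there is $m'$ for which this function is at most $\epsilon$ on all of $\Theta_m$.

The two losses of a single sample are continuous on the compact set $\Theta_m\times\Theta_{m'}$. They are dominated by the integrable variable $C(1+n^{-1}\sum_{k=1}^n|Y_k|^4)$. Let $\beta_N$ be the largest deviation of either empirical loss from its expectation on this set. By the uniform law of large numbers, $\beta_N\to0$ almost surely. Every pair of successive empirical minimizers satisfies $\mathcal E\le2\epsilon+4\beta_N$.

Now take $\epsilon=1/(6i)$, let $m_i,m_i'$ be the resulting sizes, and choose $N_i$ with $\P(\beta_{N_i}>\epsilon)\le2^{-i}$. The Borel--Cantelli lemma completes the proof.
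\end{proof}

\end{document}
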